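\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}[1]{\par\smallskip\noindent\emph{#1.} }
\newcommand{\qed}{\hfill$\square$\par\medskip}
\newcommand{\ov}{\overline}
\newcommand{\rcos}{\rho^{\rm cos}}
\newcommand{\rbox}{\rho^{\rm box}}

\begin{document}

\title[Contrast invariance in balanced hypercolumns]{Contrast invariance and its failure in balanced hypercolumns of integrate-and-fire neurons with instantaneous synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the orientation tuning of a large hypercolumn of excitatory and inhibitory leaky integrate-and-fire neurons directly from its spiking dynamics. Connections are random and dense, with a positive semidefinite profile common to both populations. Synapses are instantaneous and obey the usual scaling and inequalities of balanced networks. Neurons fire one at a time, under a convention on order and reset that matters only at very large depolarizations. We prove that, uniformly in time, the activity seen through the connection profile approaches the solution of an obstacle problem. This includes stimuli for which no balanced solution exists and part of the hypercolumn is silenced. If the profile has full rank, the limiting population tuning curve is exactly contrast invariant and the gain is exactly linear. For cosine input, a narrow tuning curve is then a finite sum of point masses if the profile is analytic, and a truncated cosine if it is exponential. For the cosine profile, which does not have full rank, contrast invariance can fail. In a narrowly tuned all-inhibitory hypercolumn with sufficiently weak synapses and a generic stimulus orientation, the tuning curve is close to the threshold-cosine of Lerchner \emph{et al.} at high contrast, but close to a rectangle at a suitable low contrast.
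\end{abstract}

\section{Introduction}

A neuron in primary visual cortex responds to a limited range of stimulus orientations. Raising the contrast multiplies its response and leaves that range unchanged \cite{SF}. A fixed threshold applied to feed-forward input would not behave in this way, so an explanation has been sought in the recurrent circuit. Ben-Yishai \emph{et al.}~\cite{BY} gave one for threshold-linear rate units. Van Vreeswijk and Sompolinsky \cite{VS98} found another source of linearity: when each neuron has $K\gg1$ synapses of strength $K^{-1/2}$, the large excitatory and inhibitory currents must cancel, and this gives linear equations for the rates. Lerchner \emph{et al.}~\cite{L} applied that idea to a hypercolumn of integrate-and-fire neurons. With cosine-modulated input and connectivity, their mean field theory gave a threshold-cosine tuning curve whose width does not depend on the contrast.

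The balance equations cannot by themselves settle the question of narrow tuning. For cosine connectivity they fix only three Fourier components of the rates \cite{VS05,STW}, and the \emph{ansatz} of \cite{L} is one of infinitely many solutions. For connectivity of full rank they have at most one solution, and it is often inadmissible. Rosenbaum and Doiron \cite{RD} observed peak rates that grow with the network size in such a case. Baker \emph{et al.}~\cite{BZR} argued, for finitely many populations, that the equations should then be replaced by inequalities describing a ``semi-balanced'' state. The rigorous limit theorems of MacLaurin and Vilanova \cite{MV1,MV2} concern noisy, smoothly responding units with all-to-all coupling, and stop when the network leaves the balanced regime.

Here, we work with the deterministic spiking network on a fixed random graph, and assume nothing about asynchrony or the statistics of the input. The model is that of \cite{L}, with a general positive semidefinite connection profile and an explicit convention for neurons that are above threshold together. Theorem~\ref{th:main} shows that its activity follows an obstacle problem, for bounded time-dependent stimuli and at all times. For profiles of full rank this proves contrast invariance of the population response, and Theorem~\ref{th:shape} gives the resulting shapes. Theorem~\ref{th:cos} shows that the rank condition cannot simply be dropped. In an all-inhibitory cosine hypercolumn with weak synapses, we identify which of the balanced solutions the spikes select, and find different answers at high and at low contrast.

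\section{Model and Methods}

The set $\Theta$ of preferred orientations is either the ring $\mathbb R/\pi\mathbb Z$ or its subgroup of $n$ equally spaced columns. There are $N_1$ excitatory and $N_2$ inhibitory neurons. Within each population, the preferred orientations $\theta_i$ are equally spaced on the ring, or equally divided among the columns. We put $N=N_1+N_2$, $K_b=pN_b$ and $K=pN$. The numbers $p>0$, $N_b/N$ and $n$ stay fixed as $N$ grows.

Neuron $j$ projects to neuron $i$ if $A_{ij}=1$, where the $A_{ij}$ are independent Bernoulli variables with means $p\,w(\theta_i-\theta_j)$. The \emph{profile} $w$ is even and has non-negative Fourier coefficients on $\Theta$. It has \emph{full rank} if they are all positive. With time in units of the membrane time constant, the potential of neuron $i$ in population $a$ obeys
\begin{equation}\label{eq:model}
\frac{\rmd u_i}{\rmd t}=-u_i+\sqrt K I_a f(\theta_i,t)
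+\sum_{b=1}^2\frac{J_{ab}}{\sqrt{K_b}}\sum_{j\in b}A_{ij}\sum_k\delta(t-t_j^k),
\end{equation}
where the $t_j^k$ are the spike times of neuron $j$. We fix $B\ge1$ such that $1/B\le w\le B$ and $|f|\le B$, and such that $w$ and $f$ are $B$-Lipschitz in $\theta$. The input need only be measurable in $t$. We assume $I_1,I_2,J_{21}>0$, $J_{11}\ge0$, $J_{12},J_{22}<0$, and the standard inequalities \cite{VS98}
\begin{equation}\label{eq:VS}
I_1/I_2>J_{12}/J_{22}>J_{11}/J_{21}.
\end{equation}
For the parameters of \cite{L} they read $3/2>1>1/2$. With $\hat J_{ab}=J_{ab}\sqrt{K_b/K}$, they imply that the solution of $I_a+\sum_b\hat J_{ab}r_b=0$ has $r_1,r_2>0$.

The threshold is 1. Since the synapses are instantaneous, one spike can lift several neurons over it. As in \cite{BMD,PM}, spikes are then emitted one at a time. At each step one neuron with $u_i\ge1$ fires, is reset, and delivers its spike. No time passes until all potentials are below 1 again. The order and the resets are arbitrary, apart from two conditions with a tolerance $\Delta\ge1$:
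\begin{itemize}
\item[(C1)] A reset lowers the potential by an amount between 1 and $\Delta$.
\item[(C2)] A neuron $i$ in population $a$ fires only if $u_i/I_a\ge(u_j-\Delta)/I_b$ for all neurons $j$ in the other population $b$.
\end{itemize}
One admissible rule is to choose the largest $u_i/I_a$ among the neurons with $u_i\ge1$, and to reset by subtracting 1. We allow any $\Delta=o(\sqrt K)$. As long as no potential exceeds $\Delta$, \emph{every} order is admissible, and so is the reset to zero. Some convention is necessary. Suppose that $J_{11}>0$, that the reset is by subtraction, and that the excitatory neurons start at threshold and always go first. For large $K$, each spike then raises the sum of their potentials, and the cascade never ends.

We also consider the \emph{all-inhibitory hypercolumn} (compare \cite{HRN}). It has $N_1=0$, $J_{22}=-J$ and $I_2=J$, so that $r_2=1$. Conditions (\ref{eq:VS}) and (C2) are then void.

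\subsection*{Mean and fluctuating input}

A bar denotes an average over all neurons. For a signed measure $\mu$ on $\Theta$ we write $\langle g,\mu\rangle=\int g\,\rmd\mu$ and $\|\mu\|^2=\langle w*\mu,\mu\rangle$. This defines a seminorm, and $|w*\mu|\le\sqrt B\|\mu\|$ everywhere by the Cauchy--Schwarz inequality. A non-negative $\mu$ has mass at most $\sqrt B\|\mu\|$. If $w$ has full rank, $\|\cdot\|$ controls every Fourier coefficient, so convergence of non-negative measures in this norm implies weak convergence.

The filtered spike trains and the population activities are
\[
s_j(t)=\sum_{t_j^k\le t}\rme^{-(t-t_j^k)},\qquad
S_b=\frac1{N_b}\sum_{j\in b}s_j\,\delta_{\theta_j}.
\]
Within a cascade, these sums include the spikes emitted so far. Let $\tilde s_j$ be the same sum with each term weighted by the size of the reset, so that $s_j\le\tilde s_j\le\Delta s_j$. Put $Y_{ij}=A_{ij}-p\,w(\theta_i-\theta_j)$ and $y_i=u_i/(\sqrt KI_a)$. Integrating (\ref{eq:model}) gives the exact decomposition
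\begin{equation}\label{eq:dec}
y_i=x_a(\theta_i)+\eta_i-\frac{\tilde s_i}{\sqrt KI_a}+\rme^{-t}y_i(0),
\end{equation}
where
\[
\fl x_a=\int_0^t\rme^{-(t-t')}f(\cdot,t')\,\rmd t'+\sum_b\frac{\hat J_{ab}}{I_a}\,w*S_b,
\qquad
\eta_i=\sum_b\frac{\hat J_{ab}}{I_aK_b}\sum_{j\in b}Y_{ij}s_j .
\]

\subsection*{The balance condition}

On the scale $\sqrt K$, a column may lie below threshold but not above it, and it can fire only when it is at threshold. Accordingly, we call a measurable family $\nu_t$ of non-negative measures of bounded mass a \emph{response} to $f$ if
\begin{equation}\label{eq:obs}
\fl x^*(\cdot,t)=\int_0^t\rme^{-(t-t')}\big(f(\cdot,t')-w*\nu_{t'}\big)\,\rmd t'\le0,
\qquad \langle x^*(\cdot,t),\nu_t\rangle=0\ \mbox{ for a.e.\ }t.
\end{equation}
We write $\Sigma(t)=\int_0^t\rme^{-(t-t')}\nu_{t'}\,\rmd t'$. The static version, for an input $g(\theta)$, is the obstacle problem
\begin{equation}\label{eq:static}
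\nu^*\ge0,\qquad w*\nu^*\ge g,\qquad w*\nu^*=g\ \mbox{ on the support of }\nu^*.
\end{equation}

\begin{proposition}\label{pr:obs}
For continuous $g$, problem (\ref{eq:static}) has a solution, which is unique if $w$ has full rank. Every input $f$ has a response of mass at most $B^2$, and any two responses satisfy $\|\Sigma(t)-\Sigma'(t)\|=0$.
\end{proposition}

\pf{Proof} The conditions (\ref{eq:static}) characterize the minimizers of the convex function $\frac12\|\nu\|^2-\langle g,\nu\rangle$ over $\nu\ge0$. This function is weakly continuous and tends to infinity with the mass, so a minimizer exists. For full rank it is strictly convex.

To construct a response we use Moreau's time stepping \cite{Mo}. On $(kh,(k+1)h]$, let $\nu_t$ be a solution $\nu^k$ of (\ref{eq:static}) for $g=f^k+x^*(\cdot,kh)/(\rme^h-1)$, where $f^k$ is the average of $f$ over this interval with weight $\rme^t$. Then $x^*(\cdot,(k+1)h)=(1-\rme^{-h})(g-w*\nu^k)$ is non-positive and vanishes on the support of $\nu^k$. By induction $g\le B$ at every step, so $\|\nu^k\|^2=\langle g,\nu^k\rangle$ bounds the mass by $B^2$. Hence the functions $x^*$ are Lipschitz in $(\theta,t)$, uniformly in $h$. Along a sequence $h\to0$, they converge locally uniformly and $\nu_t\,\rmd t$ converges weakly on bounded intervals. The limit satisfies (\ref{eq:obs}).

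For two responses, the derivative of $\rme^{2t}\|\Sigma-\Sigma'\|^2$ is $2\rme^{2t}(\langle x^{*\prime},\nu_t\rangle+\langle x^*,\nu'_t\rangle)\le0$. \qed

Two properties follow from the definition. If $\nu_t$ is a response to $f$ and $c\ge0$, then $c\nu_t$ is a response to $cf$. If $f=c(t)g(\theta)$ with a contrast $c(t)\ge0$, then $c(t)\nu^*$ is a response.

The small parameter in our main theorem is
\[
\delta=\Delta/\sqrt K\ \mbox{ for $n$ columns},\qquad
\delta=(\Delta/\sqrt K)^{1/2}\ \mbox{ for the ring}.
\]

\begin{theorem}\label{th:main}
For the two-population or all-inhibitory hypercolumn described above, there are $C,\delta_0>0$, depending only on $p$, $N_b/N$, $n$, $J_{ab}$, $I_a$ and $B$, with the following property. If $\delta\le\delta_0$, then with probability at least $1-N^{-3}$ the graph is such that, for every input $f$, every initial state with $|u_i(0)|\le\beta\sqrt K$ and $\beta\le B$, and every choice of order and resets obeying (C1) and (C2), there are finitely many spikes in each bounded time interval, and
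\begin{equation}\label{eq:main}
\|S_b(t)-r_b\Sigma(t)\|\le C(\delta+\beta\rme^{-t})^{1/4}
\end{equation}
for each population $b$ and all $t\ge0$. Moreover, $\ov{s^2}\le C\sqrt K(\delta+\beta\rme^{-t})$.
\end{theorem}

The $J_{ab}$ need not be small, and the initial state may be fully synchronous or depend on the graph.

\subsection*{The cosine profile}

In \cite{L}, the profile and the input are
\begin{equation}\label{eq:cos}
w=1+\gamma\cos2\theta,\qquad g=1+\epsilon\cos2(\theta-\theta_0),\qquad 0<\epsilon,\gamma<1.
\end{equation}
We identify $\theta$ with the point $\rme^{2\rmi\theta}$ of the plane. Combinations of $1$, $\cos2\theta$ and $\sin2\theta$ then become affine functions. The equation $w*\nu=g$ says only that $\nu$ has unit mass and barycentre $m=(\epsilon/\gamma)\rme^{2\rmi\theta_0}$.

Take $n$ columns and $\epsilon/\gamma<\cos(\pi/n)$, so that $m$ is interior to the polygon they span. The solutions of (\ref{eq:static}) are then given by the densities $\rho\ge0$ with $\ov{\rho\ell}=\ell(m)$ for all affine $\ell$. Two of these densities will be important.

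Let $\rcos$ be the one that minimizes $\ov{\rho^2}$. By the Lagrange conditions, it is the positive part of an affine function. This is the threshold-cosine of \cite{L}, with sums over columns in place of integrals.

Let $\rbox$ be the one that minimizes $\max\rho$. Equivalently, $X=\rbox/\max\rbox$ maximizes $\ov X$ among the vectors $0\le X\le1$ with barycentre $m$. Linear programming duality gives an affine $\ell$ with $\ell(m)=1$ such that every maximizer is 1 where $\ell>0$ and 0 where $\ell<0$. At most two columns have $\ell=0$, and the moments determine $X$ there. Thus $\rbox$ is unique, and is a rectangle with at most two partly filled edge columns.

On the ring, the half-widths of these two shapes are given by
\[
\frac{\theta_c-\frac14\sin4\theta_c}{\sin2\theta_c-2\theta_c\cos2\theta_c}=\frac\epsilon\gamma
\qquad\mbox{and}\qquad
\frac{\sin2\theta_c}{2\theta_c}=\frac\epsilon\gamma .
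\]
For the value $\epsilon/\gamma=0.8$ used in \cite{L}, they are 43.2 and 32.4 degrees, respectively.

\section{Analytical procedure}

This section proves Theorem~\ref{th:main}. One difficulty is that the spike sequence depends on the graph, and the threshold favours neurons whose fluctuation $\eta_i$ is large. We therefore bound these fluctuations for all spike sequences at once. The other is that excitatory spikes push the network further above threshold. We handle this by showing first that the two populations follow each other, and only then that they follow the response.

\subsection*{Fluctuations at the spike times}

Let $|z|_1$ and $|z|_2$ be the usual vector norms.

\begin{lemma}\label{le:graph}
With probability at least $1-N^{-3}$, the operator norm of $Y$ is at most $C\sqrt N$, and
\begin{equation}\label{eq:bil}
|v\cdot Yv'|\le CN^{3/10}|z|_1^{2/5}|z|_2^{8/5}
\end{equation}
whenever $|v_i|,|v_i'|\le z_i$ for all $i$. Here $C$ is an absolute constant.
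\end{lemma}

\pf{Proof} For unit vectors, Hoeffding's inequality gives $\Pr(v\cdot Yv'>t)\le\rme^{-2t^2}$. The norm of a $k\times k$ principal submatrix is at most twice the maximum of this form over a $1/4$-net with at most $9^k$ points. Take $t^2=5k\log(\rme N/k)$. The failure probability, summed over all such submatrices, is at most
\[
\sum_{k=1}^N81^k(\rme N/k)^{-9k}\le\sum_{k=1}^N(\rme N/k)^{-4k}\le N^{-3}.
\]
Outside this event, every such submatrix has norm at most $C\sqrt N(k/N)^{1/3}$.

Now split the indices according to whether $z_i>\lambda$. There are at most $N\ov z/\lambda$ large entries, and the squares of the others sum to at most $N\lambda\ov z$. Hence
\[
|v\cdot Yv'|\le CN^{3/2}\Big((\ov z/\lambda)^{1/3}\,\ov{z^2}+\big(\lambda\,\ov z\,\ov{z^2}\big)^{1/2}\Big).
\]
The choice $\lambda=\ov z^{\,-1/5}(\ov{z^2})^{3/5}$ gives (\ref{eq:bil}). \qed

From now on the graph satisfies Lemma~\ref{le:graph}, and all arguments are deterministic.

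\begin{lemma}\label{le:order}
Consider a piece of trajectory of duration at most 1, with successive spikes by neurons $i_1,\ldots,i_L$ and final filtered trains $s$. If $\eta_{i_k}$ is evaluated just before spike $k$, then
\[
\frac1N\sum_{k=1}^L|\eta_{i_k}|\le\frac C{\sqrt K}\,\ov s^{\,2/5}\big(\ov{s^2}\big)^{4/5}.
\]
\end{lemma}

\pf{Proof} Let the piece start at time $t_0$ with filtered trains $s^0$, and let $z$ be its vector of spike counts. Then $s^0\le\rme s$ and $z\le\rme s$ componentwise. Just before spike $k$, the filtered trains are
\[
\rme^{-(t_k-t_0)}\Big(s^0+\sum_{l<k}\rme^{t_l-t_0}{\bf 1}_{i_l}\Big).
\]
The prefactor is at most 1 and can be dropped. We bound the sum over $k$ of the modulus of component $i_k$ of $Y$ applied to this vector. The same bound will hold with the vector restricted to either population. The contribution of $s^0$ is $\sum_iz_i|(Ys^0)_i|$, which is covered by (\ref{eq:bil}).

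For a dyadic interval ${\cal I}$ of spike indices, let $z^{\cal I}$ be its count vector. Each pair $l<k$ has $l$ in the left half and $k$ in the right half of exactly one such interval. Group the terms accordingly and use the triangle inequality. The contribution of ${\cal I}$ has the form $\sum_iv_i|(Yv')_i|$ with $0\le v,v'\le\rme z^{\cal I}$, so (\ref{eq:bil}) applies again. Over the intervals of length $2^h$, we have $\sum|z^{\cal I}|_1^2\le2^hL$ and $\sum|z^{\cal I}|_2^2\le|z|_2^2$. H\"older's inequality gives
\[
\sum|z^{\cal I}|_1^{2/5}|z^{\cal I}|_2^{8/5}\le(2^hL)^{1/5}|z|_2^{8/5}.
\]
The sum over $2^h\le2L$ is geometric, and $L=|z|_1$. The total is therefore at most $CN^{3/10}|s|_1^{2/5}|s|_2^{8/5}$. The coefficients in the definition of $\eta$ are of order $1/N$, and the claim follows. \qed

\subsection*{A dissipation estimate}

Fix $M\ge1$, to be chosen later. We follow the trajectory up to and including the first spike after which $\ov s>M$, if there is one. On this part $\ov s\le2M$, and a time interval of unit length contains at most $CMN$ spikes. Constants $C$ do not depend on $M$, while constants $C_M$ may. Put
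\[
q=\ov{s^2}/\sqrt K,\qquad\beta_t=\beta\rme^{-t},\qquad{\cal E}=\beta_t+M\delta+\sqrt{\delta q}.
\]
Between spikes $\dot q=-2q$, and a spike of neuron $i$ raises $q$ by $(2s_i+1)/(N\sqrt K)$.

We need two consequences of (\ref{eq:dec}):
\begin{eqnarray}
x_a(\theta_i)\ge y_i+\frac{s_i}{\sqrt KI_a}-|\eta_i|-C\beta_t\qquad(i\in a),\label{eq:low}\\
x_b(\theta)\le\max_{j\in b}y_j+C{\cal E}\qquad(\theta\in\Theta).\label{eq:up}
\end{eqnarray}
The first is immediate. For the second, average (\ref{eq:dec}) over the neurons of population $b$ in column $\theta$ or, on the ring, within distance $\delta$ of $\theta$. In both cases there are at least $N\Delta/(C\delta\sqrt K)$ of them. Their mean of $\tilde s_j/\sqrt K$ is thus at most $CM\delta$. The operator norm bound gives $|\eta|_2^2\le C\sqrt Kq$, so their mean of $|\eta_j|$ is at most $C\sqrt{\delta q}$. Finally, $x_b$ is $CM$-Lipschitz. This proves (\ref{eq:up}).

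\begin{lemma}\label{le:diss}
Let $H\ge\kappa q$ for a fixed $\kappa>0$, with $H=0$ initially. Let $\psi(t)>0$ be non-increasing, with $\psi(t)\le\rme\,\psi(t+1)$. Suppose that $\dot H\le-2H+C(\psi+\sqrt{\delta q})$ between spikes, and that a spike of neuron $i$ raises $H$ by at most $C(\psi+\sqrt{\delta q}+|\eta_i|)/N$. Then $H\le CM\psi+C_M\delta$.
\end{lemma}

\pf{Proof} Consider any state at time $t$, possibly within a cascade. Let $H^-$ be the last value of $H$ at time $t-1$, or the initial value if $t<1$. Between these two states, $s$ never exceeds $\rme$ times its final value. Summing the increments, and using Lemma~\ref{le:order} and $K^{-1/2}\le\delta$, we get
\[
H\le\rme^{-2}H^-+CM(\psi+\sqrt{\delta q})+C_M\delta^{1/5}q^{4/5}.
\]
By Young's inequality, the terms containing $q$ are together at most $\kappa q/2+C_M\delta$. Thus $H\le2\rme^{-2}H^-+CM\psi+C_M\delta$. Iterating backwards proves the lemma, since $2\rme^{-2}\cdot\rme<1$. \qed

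\subsection*{Proof of Theorem~\ref{th:main}}

Put $\mu_b=S_b/r_b-\Sigma$, $\mu_0=\mu_1-\mu_2$ and $\alpha_a=\hat J_{a1}r_1/I_a$. The definition of the $r_b$ gives $\hat J_{a2}r_2/I_a=-1-\alpha_a$. Consequently
\begin{equation}\label{eq:x}
x_a=x^*+\alpha_a\,w*\mu_0-w*\mu_2,\qquad x_2-x_1=(\alpha_2-\alpha_1)\,w*\mu_0 .
\end{equation}
By (\ref{eq:VS}), $\alpha_2>\alpha_1$.

\pf{The populations follow each other} Between spikes $\dot\mu_0=-\mu_0$. Suppose that neuron $i$ in population $a$ fires, and let $b$ be the other population. For either value of $a$, (\ref{eq:x}) shows that $\|\mu_0\|^2$ changes by
\[
\frac{2\,(x_b-x_a)(\theta_i)}{(\alpha_2-\alpha_1)r_aN_a}+O(N^{-2}).
\]
Condition (C2) gives $\max_{j\in b}y_j\le y_i+C\delta$. By (\ref{eq:low}) and (\ref{eq:up}),
\[
(x_b-x_a)(\theta_i)\le-\frac{s_i}{\sqrt KI_a}+|\eta_i|+C{\cal E}.
\]
For a small fixed $\kappa$, the negative term outweighs the term in $s_i$ in the jump of $\kappa q$. Lemma~\ref{le:diss} then applies to $H=\|\mu_0\|^2+\kappa q$ with $\psi=\beta_t+M\delta$, and gives
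\begin{equation}\label{eq:step1}
\|\mu_0\|^2+\kappa q\le CM\beta_t+C_M\delta .
\end{equation}

\pf{They follow the response} Between spikes $\dot\mu_2=-\mu_2-\nu_t$. All potentials are then below threshold, so $x_2\le C{\cal E}$ by (\ref{eq:up}). Using (\ref{eq:x}) and $\langle x^*,\nu_t\rangle=0$, we find
\[
\fl\frac{\rmd}{\rmd t}\|\mu_2\|^2=-2\|\mu_2\|^2+2\langle x_2-\alpha_2w*\mu_0,\nu_t\rangle
\le-2\|\mu_2\|^2+C({\cal E}+\|\mu_0\|).
\]
An excitatory spike leaves $\mu_2$ unchanged. A spike of an inhibitory neuron $i$ changes $\|\mu_2\|^2$ by $2(w*\mu_2)(\theta_i)/(r_2N_2)+O(N^{-2})$. Since $x^*\le0$ and $y_i>0$, (\ref{eq:low}) and (\ref{eq:x}) give
\begin{equation}\label{eq:ispike}
(w*\mu_2)(\theta_i)\le-\frac{s_i}{\sqrt KI_2}+|\eta_i|+C\beta_t+C\|\mu_0\|.
\end{equation}
In view of (\ref{eq:step1}), Lemma~\ref{le:diss} applies to $H=\|\mu_2\|^2+\|\mu_0\|^2+\kappa q$ with $\psi=(M\beta_t)^{1/2}+C_M\delta^{1/2}$. Hence
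\begin{equation}\label{eq:step2}
\|\mu_1\|^2+\|\mu_2\|^2\le CM^{3/2}\beta_t^{1/2}+C_M\delta^{1/2}.
\end{equation}
In the all-inhibitory case, set $\mu_0=0$ and omit $\mu_1$ and the first step. The negative term in (\ref{eq:ispike}) now compensates the jump of $\kappa q$. Lemma~\ref{le:diss}, with $H=\|\mu_2\|^2+\kappa q$ and $\psi=\beta_t+M\delta$, gives both (\ref{eq:step1}) and (\ref{eq:step2}).

\pf{The activity stays bounded} The seminorm controls the mass, so (\ref{eq:step2}) yields
\[
\ov s\le C(1+\max_b\|\mu_b\|)\le CM^{3/4}+C_M\delta^{1/4}.
\]
Choose $M$ large, and then $\delta_0$ small, so that the right-hand side is less than $M$. There can then be no first spike after which $\ov s>M$. Thus spikes do not accumulate, and (\ref{eq:step1}) and (\ref{eq:step2}) hold for all time. \qed

\section{Results}

We first describe the firing for profiles of full rank, then for the cosine profile, and finally the noise in the input current.

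\subsection{Tuning of the firing for profiles of full rank}

Let $Z_b$ be the measure that places mass $1/N_b$ at $\theta_j$ for each spike of a neuron $j\in b$ during $(t,t+T]$. Then
\begin{equation}\label{eq:count}
Z_b=S_b(t+T)-S_b(t)+\int_t^{t+T}S_b(t')\,\rmd t',
\end{equation}
and $\int\nu_{t'}\,\rmd t'$ is obtained from $\Sigma$ in the same way. Theorem~\ref{th:main} therefore has the following consequence.

\begin{corollary}\label{co:ci}
Let $w$ have full rank and let $f=c\,g(\theta)$ with $c>0$. Let $N\to\infty$, with $\Delta$ and the initial potentials $o(\sqrt K)$. For every $T>0$, the rate profile $Z_b/T$ converges weakly, in probability and uniformly in $t$, to $c\,r_b\,\nu^*$.
\end{corollary}

The contrast multiplies the limiting profile and does nothing else. Its shape is the same for both populations and does not depend on the $J_{ab}$ or $I_a$. On the ring, rotation invariance makes this profile the population tuning curve. The shape does depend sharply on $w$. Densities below are relative to the uniform probability measure on $\Theta$.

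\begin{theorem}\label{th:shape}
Let $g=1+\epsilon\cos2\theta$ with $0<\epsilon<1$.

(a) On the ring, let $w=1+\gamma\cos2\theta+(\mbox{higher harmonics})$ be real analytic and of full rank. If $\epsilon\le\gamma/2$, then $\nu^*$ has density $1+(2\epsilon/\gamma)\cos2\theta$. If $\epsilon>\gamma/2$, then $\nu^*$ is a finite sum of point masses.

(b) On the ring, let $w$ be the periodization of $\rme^{-|\theta|/\lambda}$, normalized to mean 1, and put $\rho=1+\epsilon(1+4\lambda^2)\cos2\theta$. If $\epsilon(1+4\lambda^2)\le1$, then $\nu^*$ has density $\rho$. Otherwise its density is $\rho$ for $|\theta|<\theta_c$ and zero elsewhere, where $\theta_c$ is the unique root in $(0,\pi/2)$ of
\begin{equation}\label{eq:width}
2\epsilon\lambda\sin2\theta_c=(1+\epsilon\cos2\theta_c)\tanh\frac{\pi/2-\theta_c}{\lambda}.
\end{equation}

(c) For $n$ columns, let $w=1+\gamma\cos2\theta+\zeta n{\bf 1}_{\theta=0}$ with $0<\gamma<1$ and $\zeta>0$. Then $\nu^*$ has a threshold-cosine density. If $\epsilon/\gamma<\cos(\pi/n)$, this density tends to $\rcos$ as $\zeta\to0$.
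\end{theorem}

\pf{Proof} (a) The analytic function $w*\nu^*-g$ vanishes on the support of $\nu^*$. Either this support is finite, or $w*\nu^*=g$ everywhere. By full rank, the only solution of the last equation is the stated density, which is non-negative exactly when $\epsilon\le\gamma/2$.

(b) Convolution with $w$ inverts $1-\lambda^2\partial_\theta^2$, and $\rho=g-\lambda^2g''$. This settles the first case. In the second, put $\chi=\cosh((\pi/2-\theta)/\lambda)$ on $[0,\pi/2]$. The function $g'\chi-g\chi'$ is positive at 0, vanishes at $\pi/2$, and has derivative $-\rho\chi/\lambda^2$. It first decreases and then increases. So it has one interior zero $\theta_c$, given by (\ref{eq:width}), and $\rho>0$ on $[0,\theta_c]$. The ratio $g/\chi$ is maximal at $\theta_c$. Let $W$ be the even function equal to $g$ on $[0,\theta_c]$ and to $g(\theta_c)\chi/\chi(\theta_c)$ on $[\theta_c,\pi/2]$. It is continuously differentiable on the ring, $W\ge g$, and $W-\lambda^2W''=\rho{\bf 1}_{|\theta|<\theta_c}$. This verifies (\ref{eq:static}).

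(c) Let $w_0$ be the cosine part of $w$. For the density $\rho$ of $\nu^*$, (\ref{eq:static}) reads $\zeta\rho=(g-w_0*\nu^*)_+$, which is the positive part of an affine function. If $\nu^0$ has density $\rcos$, then $\nu^*$ minimizes $\langle w_0*(\nu-\nu^0),\nu-\nu^0\rangle+\zeta\ov{\rho^2}$. Comparison with $\nu^0$ shows that $\ov{\rho^2}\le\ov{(\rcos)^2}$ and that the first term tends to zero with $\zeta$. Every limit point therefore equals $\rcos$. \qed

The argument for (a) is familiar from continuous models of competition \cite{GM}. It also applies to a periodized Gaussian input that is narrower than a Gaussian profile, since the ratio of their Fourier coefficients is unbounded. The activity then concentrates on finitely many points, in agreement with the growing peaks in the simulations of \cite{RD}. Part (c) shows that an arbitrarily small excess of connections within each column gives exact contrast invariance in the limit, with a tuning curve arbitrarily close to that of \cite{L}.

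\subsection{Tuning of the firing for the cosine profile}

Without this excess, Theorem~\ref{th:main} fixes the total rate and the barycentre $m$. The rest of the tuning curve is decided by terms of order one in the membrane potential.

\begin{theorem}\label{th:cos}
Consider the all-inhibitory hypercolumn with $n$ columns, $w$ and $g$ as in (\ref{eq:cos}), input $f=cg$, reset to zero, and initial potentials in $[0,1]$. Assume $1/2<\epsilon/\gamma<\cos(3\pi/n)$. Let $\lambda_i$ be the firing rate of neuron $i$ over $[0,T]$, and let $\lambda(\theta)$ be its mean over column $\theta$. The following hold almost surely.

(a) There are $C,J_0>0$ such that, for all $c>0$ and $0<J\le J_0$,
\[
\limsup_{N\to\infty}\,\limsup_{T\to\infty}\ \frac1N\sum_i\big(\lambda_i/c-\rcos(\theta_i)\big)^2\le\frac1c+CJ .
\]

(b) Suppose that $m$ lies on no chord between two columns, which excludes finitely many $\theta_0$. For every $\zeta>0$ there is $c_0>0$ such that, for $0<c\le c_0$ and $0<J\le\rme^{-1/c^2}$,
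\[
\limsup_{N\to\infty}\,\limsup_{T\to\infty}\ \max_\theta|\lambda(\theta)/c-\rbox(\theta)|\le\zeta .
\]
\end{theorem}

The two limits differ. A density on four adjacent columns has $|m|\ge\cos(3\pi/n)$, so $\rbox$ takes its maximum on at least three columns. A non-constant threshold-cosine cannot do so. Hence, under the assumptions of (b), every sufficiently small fixed $J$ gives a network whose tuning curve depends on the contrast.

\pf{Proof of (a)} Potentials never exceed 1, so the reset is a subtraction and $\Delta=1$. Let $[\,\cdot\,]$ denote the time average over $[0,T]$. Terms $o(1)$ vanish as $T\to\infty$ and then $N\to\infty$, at fixed $c$ and $J$. Constants $C$ are now independent of $c$ and $J$. Since $\|\cdot\|$ controls the three moments, Theorem~\ref{th:main} and (\ref{eq:count}) give
\begin{equation}\label{eq:mom}
\frac1N\sum_{t<t_k\le t+L}\ell(\theta_{i_k})=cL\,\ell(m)+o(1)(1+L)\max_\Theta|\ell|,
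\end{equation}
uniformly in $t$, in $L$ and in the affine function $\ell$.

Here $x^*=0$. Put $U=-J\sqrt K\,w*\mu_2-1$, which is affine, and $\xi=\sqrt K\eta=-Ys/\sqrt K$. By (\ref{eq:dec}),
\begin{equation}\label{eq:U}
U(\theta_i,t)\le s_i(t)-J\xi_i(t)
\end{equation}
for all $i$, with equality up to $\rme^{-t}$ just before $i$ fires. Call the value $\sigma_k$ of $s_{i_k}$ just before spike $k$ the \emph{cost} of that spike, and put ${\cal C}=(NT)^{-1}\sum_{t_k\le T}\sigma_k$. Equating the jumps and the decay of $\ov{s^2}$ gives
\begin{equation}\label{eq:cost}
[\,\ov{s^2}\,]={\cal C}+c/2+o(1).
\end{equation}
The quantity $Q=\frac12J\sqrt K\|\mu_2\|^2$ obeys $\dot Q=-2Q+c(U(m)+1)$ between spikes. At a spike of $i$ it changes by $-(U(\theta_i)+1)/N+O(N^{-3/2})$. It starts at zero and stays non-negative. We sum its increments, use the equality in (\ref{eq:U}), and apply Lemma~\ref{le:order} to successive unit intervals. Since $\ov s^{\,2}\le\ov{s^2}$ and $\ov{s^2}(t)\le\rme^2\int_t^{t+1}\ov{s^2}$, the result is
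\begin{equation}\label{eq:greedy}
{\cal C}\le c\,[U(m)]+CJ[\,\ov{s^2}\,]+o(1).
\end{equation}

Write $\rho=\rcos=\ell_+$ with $\ell$ affine. Averaging (\ref{eq:U}) with weight $\rho$ gives $U(m)\le\ov{\rho s}+CJ(\ov{s^2})^{1/2}$. With (\ref{eq:cost}) and (\ref{eq:greedy}), this yields
\[
[\,\ov{s^2}-c\,\ov{\rho s}\,]\le c/2+CJ\big([\,\ov{s^2}\,]+c^2\big)+o(1).
\]
Also $[\,\ov{\rho s}\,]\ge[\,\ov{\ell s}\,]=c\,\ell(m)+o(1)=c\,\ov{\rho^2}+o(1)$. For $J\le J_0$ these two inequalities combine to give
\begin{equation}\label{eq:hi}
[\,\ov{(s-c\rho)^2}\,]\le c+CJc^2+o(1).
\end{equation}
As $\lambda_i=[s_i]+s_i(T)/T$, Jensen's inequality proves (a). \qed

At low contrast the intervals between a neuron's spikes are long, and the cost of a spike is exponentially small in the preceding interval. Inequality (\ref{eq:greedy}) then forces the network to use the neurons that have waited longest. We make this precise in five steps.

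\pf{Proof of (b)}

\emph{Step 1: the cost of a spike is close to $U$.} Let $c\le1$, $J\le\min(J_0,1)$ and $h=\sqrt J$. The \emph{window} at $t$ consists of the spikes in $(t,t+h]$. With sums over this window, define
\[
\fl D(t)=\frac1{Nh}\sum_k|\sigma_k-U(\theta_{i_k},t)|
+\Big|\frac1{Nh}\sum_kU(\theta_{i_k},t)-cU(m,t)\Big|+J\,\ov{|\xi(t)|}.
\]
We claim that $[D]\le C\sqrt J+o(1)$. By (\ref{eq:hi}) and (\ref{eq:cost}), both $[\,\ov{s^2}\,]$ and ${\cal C}$ are bounded. The third term therefore has average at most $CJ$.

Averaging (\ref{eq:U}) over a column gives $U(\theta)\le C(\ov{s^2})^{1/2}$. Moreover, $U(m)$ is a combination of the $U(\theta)$ with strictly positive weights, and $[U(m)]$ is bounded below by (\ref{eq:greedy}). Thus $[\max_\Theta|U|]$ stays bounded as $N\to\infty$, and the second term has average $o(1)$ by (\ref{eq:mom}).

For the first term, $\rme^h\sigma_k\ge s_{i_k}(t)$ and (\ref{eq:U}) give
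\[
|\sigma_k-U(\theta_{i_k},t)|\le\sigma_k-U(\theta_{i_k},t)+2(\rme^h-1)\sigma_k+2J|\xi_{i_k}(t)|.
\]
After summation and averaging, $\sigma_k-U$ contributes ${\cal C}-c[U(m)]+o(1)\le CJ+o(1)$, and the next term contributes at most $Ch$. The counts in the window are at most $\rme s(t+h)$, so by the Cauchy--Schwarz inequality the last term contributes at most $CJ/h$. This proves the claim.

\emph{Step 2: a limit in slow time.} Suppose that (b) fails. Then $\lambda/c$ stays a fixed distance from $\rbox$ along a sequence with $c\to0$ and $J\le\rme^{-1/c^2}$, in which $N$ and then $T$ are as large as we wish. In particular, we can make the $o(1)$ in (\ref{eq:mom}) negligible compared with $ch$, and ensure that $\ov s\le2$ at all times.

Put $\Lambda_*=1/\max\rbox$. Up to boundary terms, $\Lambda_*\lambda(\theta)/c$ is the time average of the count per neuron in column $\theta$ during $(t-\Lambda_*/c,t]$. These counts are bounded by (\ref{eq:mom}). They therefore stay a fixed distance from $\Lambda_*\rbox$ for a fixed fraction of the times $t$. By Step 1 and Markov's inequality, we can choose such a time $t_*>c^{-2}$ for which the mean of $D$ over $|t-t_*|\le c^{-2}$ is at most $\rme^{-1/(3c^2)}$.

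We use the slow time $\tau=c(t-t_*)$. ``Most times'' means all slow times in a given bounded interval, outside a set whose measure tends to zero. At most times $D\le\rme^{-1/(4c^2)}$, which is negligible compared with every $\rme^{-L/c}$. Each window contains asymptotically $chN$ spikes. By Fubini's theorem, a set of spikes in a bounded slow interval has size $o(N)$ exactly when it forms a vanishing fraction of the window at most times.

Let $R_\theta(\tau)$ be the cumulative count per neuron in column $\theta$, with $R_\theta(0)=0$. Let $G_\theta(\tau',\tau)$ be the fraction of that column that fires during $(\tau',\tau]$. By (\ref{eq:mom}), both converge locally uniformly along a subsequence to Lipschitz functions, for which we keep the same names. For affine $\ell$,
\begin{equation}\label{eq:slow}
\ov{\ell\,(R(\tau)-R(\tau'))}=(\tau-\tau')\,\ell(m).
\end{equation}
Our choice of $t_*$ gives $R(0)-R(-\Lambda_*)\ne\Lambda_*\rbox$. We will contradict this.

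Let ${\cal U}(\tau',\tau)=\{\theta:G_\theta(\tau',\tau)<1\}$ be the set of columns with idle neurons. Averaging (\ref{eq:U}) over the idle neurons of such a column shows that
\begin{equation}\label{eq:idle}
U(\theta)=O\big(\rme^{-(\tau_1-\tau')/c}\big)\ \mbox{ from above, at most times }\tau_1\in(\tau',\tau).
\end{equation}

\emph{Step 3: no neuron fires twice while idle neurons can provide the balance.} Suppose that $m$ is in the convex hull of ${\cal U}(\tau',\tau)$. Then the upper bound (\ref{eq:idle}) holds for $U(m)$. Since $D$ is small, it also holds for the mean cost in the window at $\tau_1$. For any $\upsilon>0$, a spike in that window by a neuron that has already fired after $\tau'+\upsilon$ costs at least $\rme^{-h}\rme^{-(\tau_1-\tau'-\upsilon)/c}$. Such spikes thus form a vanishing fraction. Letting $\upsilon\to0$ in the limit, we obtain
\begin{equation}\label{eq:norep}
R(\tau)-R(\tau')=G(\tau',\tau)\le1 .
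\end{equation}
In particular $\tau-\tau'\le1$, by (\ref{eq:slow}).

Let $\phi(\tau)$ be the largest $\tau'\le\tau$ for which $m$ is \emph{not} in the convex hull of ${\cal U}(\tau',\tau)$. It exists because $G$ is continuous, and it is non-decreasing in $\tau$ and less than $\tau$. Put $\Lambda=\tau-\phi$ and $X=R(\tau)-R(\phi)$. By (\ref{eq:norep}) and continuity,
\begin{equation}\label{eq:X}
X=G(\phi,\tau),\qquad0\le X\le1,\qquad\ov{\ell X}=\Lambda\,\ell(m)\ \mbox{ for affine }\ell .
\end{equation}
At least two columns have $X<1$, since otherwise $|m|\le1/(n-1)$. Two consecutive such columns, $\theta^+$ and $\theta^-$, span a chord that cuts off a cap containing $m$. The columns strictly between them on this side form a non-empty arc $\Gamma(\tau)$, on which $X=1$. We call the columns other than $\Gamma(\tau)$ and $\theta^\pm$ \emph{outer}. Let $\ell_\tau$ be the affine function with $\ell_\tau(\theta^\pm)=0$ and $\ell_\tau(m)=1$. It is positive on $\Gamma(\tau)$, negative on the outer columns, and belongs to a fixed finite family.

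The function $\phi$ is Lipschitz. Indeed, for $\tau'<\tau$ we have $X(\tau)\ge X(\tau')$ on $\Gamma(\tau)$. On this arc, therefore,
\[
R(\phi(\tau))-R(\phi(\tau'))\le R(\tau)-R(\tau')\le n(\tau-\tau').
\]
Equation (\ref{eq:slow}) with $\ell=\ell_\tau$ now gives $\phi(\tau)-\phi(\tau')\le C(\tau-\tau')$. Hence $X$ and $\Lambda$ are Lipschitz too.

\emph{Step 4: the outer columns are silent.} Fix $\tau$ and write $\phi=\phi(\tau)$. By continuity, $\theta^\pm\in{\cal U}(\phi-\upsilon,\tau+\upsilon)$ for some $\upsilon>0$. For $\tau_1\in(\tau,\tau+\upsilon)$ put $\omega=\rme^{-(\tau_1-\phi)/c}$. By (\ref{eq:idle}), $U(\theta^\pm)\le o(\omega)$ at most of these times.

All but $o(N)$ neurons in $\Gamma(\tau)$ have fired during $(\phi,\tau]$. Apart from the first spikes of the exceptions, each spike from $\Gamma(\tau)$ in the window at $\tau_1$ thus costs at least $\rme^{-h}\omega$. By (\ref{eq:mom}) with $\ell=\ell_\tau$, spikes from $\Gamma(\tau)$ make up a fraction of each window that is bounded below. Since $D=o(c\omega)$, at most times some $\theta'\in\Gamma(\tau)$ has $U(\theta')\ge\omega/2$.

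For an outer column $\theta$, the chord from $\theta$ to $\theta'$ crosses the chord from $\theta^-$ to $\theta^+$. Evaluating the affine function $U$ at the crossing gives $U(\theta)\le-\omega/C$. Costs are non-negative, so the bound on $D$ forces the spikes from $\theta$ to be a vanishing fraction. Thus $R_\theta$ is constant on $[\tau,\tau+\upsilon]$.

\emph{Step 5: the profile is the rectangle.} At almost every $\tau$, we have $\dot X=0$ on $\Gamma(\tau)$, where $X$ is maximal, and $\dot X\le0$ on the outer columns, by Step 4. Differentiating (\ref{eq:X}) with $\ell$ held fixed at $\ell_\tau$ gives
\[
\dot\Lambda=\frac1n\sum_{\theta\ {\rm outer}}|\ell_\tau(\theta)|\,|\dot X_\theta|\ge0 .
\]
So $|\dot X_\theta|\le C\dot\Lambda$ on the outer columns. Taking $\ell$ equal to 1 at one of $\theta^\pm$ and 0 at the other gives the same bound at $\theta^\pm$. Since $1/n\le\Lambda\le1$, the vector $X$ has finite total variation, and hence a limit $X^-$ as $\tau\to-\infty$.

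For very negative $\tau$, every column with $X^-<1$ has $X(\tau)<1$. So $m$ is outside the convex hull of these columns. They define, as in Step 3, an arc $\Gamma^-$ and an affine function $\ell^-$, and $\Gamma(\tau)\subset\Gamma^-$. The outer columns of $\Gamma^-$ are therefore outer at all very negative times, and Step 4 shows that $X^-=0$ on them.

Thus $X^-$ is 1 where $\ell^->0$ and 0 where $\ell^-<0$. Any $0\le X\le1$ with barycentre $m$ satisfies $\ov X=\ov{\ell^-X}\le\ov{\ell^-X^-}=\ov{X^-}$. Hence $X^-$ is the unique maximizer $\Lambda_*\rbox$. Since $\Lambda=\ov X$ is non-decreasing, it equals $\Lambda_*$ at all times, and $X(\tau)=\Lambda_*\rbox$ for all $\tau$. At $\tau=0$ this is the desired contradiction. \qed

\subsection{Tuning of the input noise}

Lerchner \emph{et al.} predicted that the high-frequency noise in the recurrent input is tuned like the external input. For neuron $i$ in population $a$, we measure this noise by the sum of the squared synaptic jumps per unit time,
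\[
v_i=\frac1T\sum_b\frac{J_{ab}^2}{K_b}\sum_{j\in b}A_{ij}z_j ,
\]
where $z_j$ is the spike count of neuron $j$ in $(t,t+T]$.

\begin{corollary}
In the limit of Corollary~\ref{co:ci}, with or without full rank,
\[
v_i-c\,\Big(\sum_bJ_{ab}^2r_b\Big)(w*\nu^*)(\theta_i)\to0
\]
in mean square over the neurons, in probability.
\end{corollary}

\pf{Proof} Write $A_{ij}=p\,w(\theta_i-\theta_j)+Y_{ij}$. The first part contributes $T^{-1}\sum_bJ_{ab}^2(w*Z_b)(\theta_i)$, which converges uniformly by (\ref{eq:main}) and (\ref{eq:count}). Since $z\le\rme^Ts(t+T)$, the mean square of the second part is $O(\ov{s^2}/N)$, which tends to zero by Theorem~\ref{th:main}. \qed

By (\ref{eq:static}), the prediction holds on the support of $\nu^*$ for every admissible profile. It holds everywhere when the balance equations have a non-negative solution. In columns silenced by excess inhibition, the noise is larger than the external tuning would suggest.

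\section{Discussion}

For the model treated here, balance makes the population response contrast invariant when the connection profile has full rank. This remains true when the balance is broken in part of the hypercolumn, because the obstacle problem that replaces the balance equations is still homogeneous in the input. With the cosine profile, only the lowest moments are protected in this way. In the all-inhibitory network with weak synapses, the remaining freedom is used to minimize the mean square rate at high contrast and the peak rate at low contrast.

Several ingredients have precedents. The complementarity conditions are a spatial and time-dependent form of those proposed in \cite{BZR}. The link between spiking, quadratic energies and quadratic programs comes from spike-coding networks \cite{BMD,BDM}, and convergence has been proved for symmetric couplings \cite{CCL}. Excitatory-inhibitory networks with designed weights were studied in \cite{LP,PM}. Mean field calculations for other neuron models have shown that the tuning under cosine connectivity is not fixed by balance alone \cite{VS05,STW}. The additions made here are the derivation of the obstacle problem from spikes on a random graph obeying Dale's law, the resulting tuning curves, and the two selection principles.

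The assumptions mark the limits of these results. We used dense connectivity, a common profile for excitation and inhibition, and instantaneous synapses. Other densely connected spiking models show irregular collective activity in simulations \cite{UPT}. For an arbitrary order of firing with reset to zero, the proof of Theorem~\ref{th:main} applies until some potential first exceeds $\Delta$, and we have not shown that this never happens. The exponent in (\ref{eq:main}) is unlikely to be optimal. The point masses in Theorem~\ref{th:shape}(a) require unbounded rates in a vanishing fraction of the neurons, which a refractory period would prevent.

Theorem~\ref{th:cos} is restricted to one population, and its low-contrast part to very weak synapses. It therefore leaves open the full tuning curve of the two-population cosine model at the synaptic strengths simulated in \cite{L}. The tuning of the Fano factor, which depends on the timing of individual spikes, also remains open.

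\end{document}
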